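# Differential Privacy from Complete Shuffles: Tight Bounds for Two Suits and the Power of One Joker

Claude

*Autonomous unpublished manuscript*

## Abstract

Eriguchi, Shinagawa and Murakami (FUN 2024) computed the sum of $n$ bits under differential privacy with cards of two suits and complete shuffles. Each of their protocols either gives up pure privacy or has an error that grows with $n$. We ask whether the cards force this choice. In our model each party submits one card, cards are opened only in public, and any number of complete shuffles may be chosen adaptively.

With two suits, the optimal mean squared error under pure $\epsilon$-differential privacy is $(1+o(1))\,n/(2(e^\epsilon-1))$ for every fixed $\epsilon>0$. Under $(\epsilon,\delta)$-differential privacy with $\epsilon\le1$ and $\delta\le(\epsilon/8)^3$, it is $\Theta(\min\{n^2,\ n/\epsilon,\ \epsilon^{-2}\ln\delta^{-1}\})$, and one shuffle of $3n$ cards attains this order.

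One card of a third suit removes the barrier. With a single joker and the same operations, pure privacy is possible, for large $n$, with error arbitrarily close to the constant $2e^\epsilon/(e^\epsilon-1)^2$ of the geometric mechanism. With no bound on efficiency, one joker also implements every private mechanism on $n$ bits that has finite range and rational probabilities, up to an arbitrarily small privacy loss and abort probability.

**Keywords and phrases** Card-based cryptography, Differential privacy, Complete shuffles, Stable polynomials

## 1 Introduction

Card-based cryptography [4, 5] performs secure computation with physical cards, so that participants can see why their inputs stay secret. Its simplest random operation is the *complete shuffle*, in which some face-down cards are mixed uniformly. Ono and Ruangwises [18] rank it as the easiest shuffle to perform and verify. They also prove that it cannot realize a random cut when no cards are added or opened. With random cuts, on the other hand, any circuit can be evaluated securely [4].

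Eriguchi, Shinagawa and Murakami [8] brought differential privacy to this setting. Their three main protocols for the binary sum use only $\heartsuit$, $\clubsuit$ and complete shuffles. The first adds hypergeometric noise. Its mean squared error (MSE) is independent of the number $n$ of parties, but it needs $\delta>0$ and grows like $\ln\delta^{-1}$. The other two have $\delta=0$, use private reveals, and have MSE linear in $n$. A trusted curator avoids both costs by using the geometric mechanism, which is optimal for counting queries [11] and has MSE $2e^\epsilon/(e^\epsilon-1)^2$.

This suggests a question that, to our knowledge, has not been studied: *how accurate can a private sum be if the only available shuffle is the complete shuffle?*

### 1.1 Our Results

We consider protocols in which each party submits one card ($\clubsuit=0$, $\heartsuit=1$), there are no private reveals, and all shuffles are complete. The hypergeometric protocol of [8] is an example. The numbers of supplementary cards and of shuffles are unlimited, and each step may depend on the cards opened so far. Let $M^*(n,\epsilon,\delta)$ be the infimum of the MSE over such protocols that use two suits and are $(\epsilon,\delta)$-differentially private.

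Our first result determines the leading constant under pure privacy. For fixed $\epsilon>0$ and $n\to\infty$,
$$M^*(n,\epsilon,0)=(1+o(1))\,\frac{n}{2(e^\epsilon-1)}\qquad\text{(Theorems 3 and 7).}$$

Our second result holds for all $n\ge1$, $0<\epsilon\le1$ and $0\le\delta\le(\epsilon/8)^3$, with absolute constants:
$$M^*(n,\epsilon,\delta)=\Theta(m^*),\qquad m^*:=\min\Big\{n^2,\ \frac n\epsilon,\ \frac{\ln\delta^{-1}}{\epsilon^2}\Big\}\qquad\text{(Theorems 4 and 5).}$$

Our third result shows that these limits come from having only two suits. One joker brings the MSE under pure privacy arbitrarily close to that of the geometric mechanism, for fixed $\epsilon$ and large $n$ (Theorem 9). The joker is used only before the inputs are submitted. Theorem 11 extends this, without efficiency, to all mechanisms with finite range and rational probabilities, up to an arbitrarily small privacy loss and abort probability.

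**Table 1** Protocols for the binary sum.

| Protocol | Privacy | MSE | # cards | # shuffles |
|---|---|---|---|---|
| Hypergeometric [8] | $\delta>0$ | $O(\epsilon^{-4}\ln\delta^{-1})$ | $n+O(\epsilon^{-5}\ln\delta^{-1})$ | $2$ |
| Randomized Response [8] (private reveals) | $\delta=0$ | $O(\epsilon^{-2}n)$ | $O(\epsilon^{-1}n)$ | $n$ or $1$ |
| $\Pi^{\rm Deal}$ (Section 5.1) | $\delta\ge0$ | $O(m^*)$ | $3n$ | $1$ |
| $\Pi^{\rm Probe}$ (Section 5.2) | $\delta=0$ | $(1+\gamma)\frac{n}{2(e^\epsilon-1)}$ | $O(n)$ | $O(n)$ expected |
| $\Pi^{\rm Joker}$ (Section 6) | $\delta=0$ | $(1+\gamma)\frac{2e^\epsilon}{(e^\epsilon-1)^2}$ | $O(n)$, one a joker | $O(n^2)$ expected |

The first three rows assume $\epsilon\le1$, and the third assumes $\delta\le(\epsilon/8)^3$. In the last two, $\epsilon,\gamma>0$ are arbitrary constants and $n$ is large.

Our lower bounds do not cover private reveals or the two-card encoding of inputs. We leave the latter case open.

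### 1.2 Overview of Our Techniques

#### 1.2.1 Our Lower Bounds

With two suits, every allowed operation preserves the *stability* of a generating polynomial. The closure properties behind this are those used by Borcea, Brändén and Liggett [2] for strongly Rayleigh measures and the symmetric exclusion process. We add one variable that records the input sum. It follows that for i.i.d. inputs, given any transcript, the sum is distributed as a sum of independent bits. Privacy prevents such a sum from being concentrated.

The closest earlier bounds concern the single-message shuffle model, where parties randomize locally and their messages are shuffled once. There, pure privacy forces MSE $\Omega_\epsilon(n)$ [1], and $\delta=n^{-\Omega(1)}$ with $\epsilon=O(1)$ forces MSE $\Omega(\log n)$ [10]. Shvets [20] characterizes the limiting risk for fixed $\epsilon$ and $\delta$. In that model the conditional sum is a sum of independent bits simply because the messages are independent [20, Lemma 5.1]. These arguments do not apply to card protocols, which can hide, remix and adaptively open cards.

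#### 1.2.2 Our Protocols

Our first protocol mixes the inputs with known cards and opens part of the pile. Its order $n/\epsilon$ reflects the familiar amplification of privacy by sampling [15].

For the optimal constant, we shuffle first and then apply adaptively chosen randomizers, as Erlingsson et al. [9] do. Each randomizer is a sequential test in the sense of Wald [22], performed in public on one card. A stopping rule, in the spirit of privacy filters [19], keeps the privacy pure. It only has to watch two sums, the same two that appear in our lower bound.

The joker lets us produce two face-down copies of one random bit. We then build geometric noise from its independent binary digits, as Dwork et al. [6] do. Preparing a resource by trial and error before the inputs arrive, and joining small resources into larger ones, are ideas borrowed from linear-optical quantum computation [3, 16]. The extension to arbitrary mechanisms uses one-time truth tables [14].

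## 2 Preliminaries

**Notations.** For $x\in\{0,1\}^n$, let $|x|=\sum_ix_i$. We write $\lambda=e^\epsilon-1$ and $[y]_+=\max\{y,0\}$. We set $\ln\delta^{-1}=\infty$ when $\delta=0$.

### 2.1 Card-based Protocols

All cards have identical backs. We use the following version of the model of [17].

▶ **Definition 1.** *A* complete-shuffle protocol *starts with $n$ face-down* main cards *encoding $x_1,\dots,x_n$ by $\clubsuit=0$, $\heartsuit=1$. Each step is one of the following:*

- *add a face-down card with a publicly known symbol;*
- *apply a secret, uniformly random permutation to the cards in a public set of positions;*
- *open a card in public and turn it face down again;*
- *toss a public coin with finitely many outcomes.*

*The* transcript *lists the steps and their public outcomes. The next step, the decision to halt, and the output are functions of the transcript. The protocol must halt with probability one on every input. It is* binary *if it uses only $\heartsuit$ and $\clubsuit$. It is a* one-joker *protocol if it also uses a single card $\bigstar$.*

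Public rearrangements merely rename positions, so we use them freely. We write $L_v(x)$ for the probability of the complete transcript $v$ on input $x$.

### 2.2 Differential Privacy

Two inputs are *neighboring* if they differ in one coordinate. Corrupted parties see only their own inputs and the transcript. Hence $(\epsilon,\delta)$-differential privacy in the sense of [8, Definition 1] means that
$$\sum_{v\in E}L_v(x)\le e^\epsilon\sum_{v\in E}L_v(x')+\delta$$
for all neighboring $x,x'$ and all sets $E$ of transcripts. Equivalently, $\sum_v[L_v(x)-e^\epsilon L_v(x')]_+\le\delta$. The case $\delta=0$ is called *pure*. A protocol with real output $T$ has MSE $\max_x\mathbb E_x(T-|x|)^2$.

### 2.3 Standard Tools

Let $\mathbb H$ be the open upper half-plane. A polynomial is *stable* if it is identically zero or does not vanish when all its variables lie in $\mathbb H$.

- **Closure** [21]. Products, partial derivatives, and the substitution of a real number for a variable preserve stability.
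- **Grace–Walsh–Szegő theorem** [21]. Let $g$ be symmetric and of degree at most one in each variable. For $\zeta_1,\dots,\zeta_m\in\mathbb H$ there is $\zeta\in\mathbb H$ with $g(\zeta_1,\dots,\zeta_m)=g(\zeta,\dots,\zeta)$.
- **Newton's inequalities** [12]. For positive $r_1,\dots,r_n$, the sequence $e_s(r_1,\dots,r_n)/\binom ns$ is log-concave in $s$. Here $e_s$ is the elementary symmetric polynomial.
- **Hoeffding's inequality** [13]. Consider $k$ variables in $[0,1]$ that are independent or sampled without replacement. Their sum deviates from its mean by $\tau$ or more with probability at most $2e^{-2\tau^2/k}$.

## 3 Transcripts of Binary Protocols

The next proposition is the only property of the cards that our lower bounds use.

▶ **Proposition 2.** *Let $v$ be a transcript of a binary complete-shuffle protocol that occurs on some input. There are $a_i,b_i\ge0$ with $a_i+b_i>0$ such that*
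$$\sum_{x\in\{0,1\}^n}L_v(x)\,t^{|x|}=\prod_{i=1}^n(a_it+b_i).\tag{1}$$

**Proof.** The transcript fixes the sequence of steps. Give each card position $\ell$ a variable $z_\ell$, and define
$$F_j(w,z)=\sum_{x,c}\Pr\nolimits_x[\text{the first $j$ steps agree with $v$ and leave the cards in state $c$}]\;w^{n-|x|}\prod_\ell z_\ell^{c_\ell}.$$
The polynomial $F_0=\prod_i(w+z_i)$ is stable. We show that each step preserves stability.

Adding a card multiplies $F_j$ by $1$ or by a new variable. A public coin multiplies it by a constant. Opening position $\ell$ gives $F_j|_{z_\ell=0}$ if $v$ records $\clubsuit$, and $z_\ell\,\partial F_j/\partial z_\ell$ if $v$ records $\heartsuit$.

A shuffle of the positions in $B$ averages $F_j$ over the permutations of the variables indexed by $B$. Evaluate the result $F_{j+1}$ at a point with all coordinates in $\mathbb H$. By the Grace–Walsh–Szegő theorem, the coordinates in $B$ can be replaced by a common $\zeta\in\mathbb H$ without changing the value. At the new point $F_{j+1}$ equals $F_j$. Thus $F_{j+1}$ is stable.

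After the last step, set every $z_\ell=1$. Then $\sum_xL_v(x)w^{n-|x|}$ is stable and nonzero. Its coefficients are nonnegative, so its roots are real and nonpositive. Substituting $w=1/t$ and multiplying by $t^n$ gives (1). ◀

Now let the inputs be independent bits with mean $\theta\in(0,1)$, and put $S=|x|$. By (1),
$$\Pr\nolimits_\theta[v]=\prod_{i=1}^n\big(\theta a_i+(1-\theta)b_i\big).\tag{2}$$
Also by (1), the law of $S$ given $v$ is that of a sum of $n$ independent bits with means
$$p_i=\frac{\theta a_i}{\theta a_i+(1-\theta)b_i}.\tag{3}$$
These bits need not correspond to the parties, whose inputs may be dependent given $v$.

## 4 Our Lower Bounds for Binary Cards

### 4.1 Pure Differential Privacy

▶ **Theorem 3.** *Let $\epsilon>0$ and $n\ge1$. Every $(\epsilon,0)$-differentially private binary complete-shuffle protocol has MSE*
$$M\ge\frac n{2\lambda}\Big(1-4(\lambda n)^{-1/3}\Big).$$

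**Proof.** First, we bound the conditional variance of $S$ from below. Fix a transcript $v$ that occurs. Pure privacy makes every $L_v(x)$ positive, so all $a_i,b_i$ are positive. The two lowest coefficients in (1), and likewise the two highest, give
$$\sum_i\frac{a_i}{b_i}=\sum_{|x|=1}\frac{L_v(x)}{L_v(0,\dots,0)}\le ne^\epsilon,\qquad\sum_i\frac{b_i}{a_i}\le ne^\epsilon.\tag{4}$$
Let $V=n\theta(1-\theta)$ and $g_i=(1-\theta)p_i+\theta(1-p_i)$. By (3) and (4),
$$\sum_i\frac{g_i^2}{p_i(1-p_i)}=\theta(1-\theta)\sum_i\Big(2+\frac{a_i}{b_i}+\frac{b_i}{a_i}\Big)\le2V(1+e^\epsilon).$$
The Cauchy–Schwarz inequality gives
$$\operatorname{Var}(S\mid v)=\sum_ip_i(1-p_i)\ge\frac{(\sum_ig_i)^2}{2V(1+e^\epsilon)}.$$
Since $\sum_ip_i=\mathbb E[S\mid v]$, the mean of $\sum_ig_i$ over $v$ is $2V$. By Jensen's inequality,
$$\mathbb E_\theta\operatorname{Var}(S\mid v)\ge\frac{2V}{1+e^\epsilon}\qquad\text{for all }\theta\in(0,1).\tag{5}$$

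Next, we bound the same quantity from above. Put $\gamma=(\lambda n)^{-1/3}$. We may assume that $\gamma<1/4$ and $M\le n/(2\lambda)$. The bias $\mu(\theta)=\mathbb E_\theta[T-S]$ is a polynomial bounded in absolute value by $\sqrt M$ on $[0,1]$. By the mean value theorem, some $\theta$ with $|\theta-\frac12|\le\sqrt\gamma/2$ has $|\mu'(\theta)|\le2\sqrt{M/\gamma}$. Fix this $\theta$ and put $\beta=\mu'(\theta)/n$. Then
$$|\beta|\le\sqrt2\,\gamma,\qquad V\ge(1-\gamma)n/4.$$

Differentiating the input distribution gives $\operatorname{Cov}(T-S,S)=\theta(1-\theta)\mu'(\theta)=\beta V$. Hence $T=(1+\beta)S+W$, where $W$ is uncorrelated with $S$ and $\operatorname{Var}W\le M$. Estimating $S$ by an affine function of $T$ shows that
$$\mathbb E_\theta\operatorname{Var}(S\mid v)\le\min_c\big\{(1-c(1+\beta))^2V+c^2M\big\}=\frac{VM}{(1+\beta)^2V+M}.$$
Together with (5), this yields
$$M\ge\frac{2(1+\beta)^2V}\lambda\ge\frac n{2\lambda}(1-\gamma)(1-\sqrt2\gamma)^2\ge\frac n{2\lambda}(1-4\gamma).\qquad◀$$

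### 4.2 Approximate Differential Privacy

▶ **Theorem 4.** *There is an absolute constant $c>0$ such that, for $n\ge1$, $0<\epsilon\le1$ and $0\le\delta\le(\epsilon/8)^3$, every $(\epsilon,\delta)$-differentially private binary complete-shuffle protocol has MSE $M\ge c\,m^*$.*

**Proof.** Assume $M<\infty$ and write $\Lambda=\ln\delta^{-1}$, so that $\Lambda>6$. We prove, for an absolute constant $c_1>0$, that
$$M\ge c_1\min\{n,\Lambda/\epsilon^2\},\tag{6}$$
$$M+n\ge m^*/5600.\tag{7}$$
The theorem follows from (7) if $m^*\ge11200\,n$, and from (6) otherwise.

*Proof of (6).* Apply privacy to the event $T<1/2$ on neighboring inputs with sums $0$ and $1$. This gives $1-4M\le4eM+\delta$, so $M\ge1/16$. We may therefore assume that $n\ge1024$ and $M\le n/2000$.

Take $\theta=1/2$ and let $\pi_v$ be the law of $S$ given $v$. Define
$$d_v(s)=\frac1n\Big[(n-s)\pi_v(s)-e^\epsilon(s+1)\pi_v(s+1)\Big]_+,\qquad\Delta_v=\sum_{s=0}^nd_v(s).$$
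The expression in brackets, multiplied by $2^n\Pr[v]$, is the sum of $L_v(x)-e^\epsilon L_v(x')$ over neighboring pairs with $|x|=s$ and $|x'|=s+1$. There are $n2^{n-1}$ such pairs over all $s$. Hence $\mathbb E\Delta_v\le\delta/2$.

Put $\psi(t)=\ln\sum_s\pi_v(s)e^{ts}$. Call $v$ *good* if $\psi''(0)\le4M$ and $\psi'(0)\le n/2+\sqrt n$. Here $\psi''(0)=\operatorname{Var}(S\mid v)$ has mean at most $M$, and $\psi'(0)=\mathbb E[S\mid v]$ has mean $n/2$ and variance at most $n/4$. So $v$ is good with probability at least $1/2$. For good $v$ and $t\ge0$, (3) gives
$$\psi''(t)=\sum_i\frac{p_i(1-p_i)e^t}{(1-p_i+p_ie^t)^2}\le4Me^t.\tag{8}$$

Set $\eta=\max\{\epsilon,32/\sqrt n\}\le1$ and $t=2\eta$. For good $v$,
$$\psi'(t)\le n/2+\sqrt n+8e^2\eta M\le n\big(\tfrac12+\tfrac\eta{16}\big).$$
Also $e^{\epsilon-t}\le1-\eta/2$. Dropping the positive parts, we obtain
$$\sum_se^{ts}d_v(s)\ge e^{\psi(t)}\Big(1-(1+e^{\epsilon-t})\frac{\psi'(t)}n\Big)\ge\frac\eta8e^{\psi(t)}.$$
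Since $d_v\le\pi_v$, the Cauchy–Schwarz inequality bounds the square of the left side by $\Delta_ve^{\psi(2t)}$. By (8), $\psi(2t)-2\psi(t)\le16e^4\eta^2M$. Thus every good $v$ has $\Delta_v\ge(\eta/8)^2\exp(-16e^4\eta^2M)$, and so
$$\delta\ge(\eta/8)^2\exp(-16e^4\eta^2M).$$
In particular $\delta>0$. As $(\eta/8)^2\ge\delta^{2/3}$, we get $M\ge\Lambda/(48e^4\eta^2)$. This proves (6).

*Proof of (7).* Put $R=1400(M+n)$ and $k=\epsilon R+\sqrt R$. We claim that
$$k\ge\min\{n,\ 2\Lambda/(3\epsilon)\}.\tag{9}$$
One of $\epsilon R$ and $\sqrt R$ is at least $k/2$. So (9) implies
$$R\ge\min\Big\{\frac n{2\epsilon},\ \frac\Lambda{3\epsilon^2},\ \frac{n^2}4,\ \frac{\Lambda^2}{9\epsilon^2}\Big\}\ge\frac{m^*}4,$$
which is (7).

To prove (9), suppose that $k<n$. Let $Q_z$ be the law of the transcript when $\theta=(1+z)/2$. By (2),
$$Q_z(v)=Q_0(v)\prod_i(1+u_iz),\qquad u_i=\frac{a_i-b_i}{a_i+b_i}\in[-1,1].$$
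Write $U_v=\sum_iu_i^2$. We first show that accuracy makes $U_v$ large.

Let $z_0=16\sqrt{M+n}/n<1$, and let $G$ be the event $|T-n/2|\le nz_0/4$. For every $\theta$ we have $\mathbb E_\theta(T-n\theta)^2\le2(M+n)$. Hence $Q_0(G^c)$, $Q_{z_0}(G)$ and $Q_{-z_0}(G)$ are each at most $1/8$. If $U_vz_0^2\le3/4$, then
$$Q_{z_0}(v)+Q_{-z_0}(v)\ge2Q_0(v)\prod_i(1-u_i^2z_0^2)^{1/2}\ge2Q_0(v)(1-U_vz_0^2)^{1/2}\ge Q_0(v).$$
Such transcripts therefore have total $Q_0$-probability at most $3/8$. Thus, for one of the two values $z=\pm k/n$, the set
$$E=\Big\{v:\ U_vz_0^2>\tfrac34,\ \ z\sum_iu_i\le0\Big\}$$
has $Q_0(E)\ge1/4$. For $v\in E$ we have $z^2U_v/4\ge k^2/R$. Since $1+y\le e^{y-y^2/4}$ for $|y|\le1$,
$$Q_z(E)\le e^{-k^2/R}Q_0(E)\le e^{-\epsilon k-1}Q_0(E).\tag{10}$$

Privacy limits this decay. The function $h(x)=\Pr_x[E]+\delta/\lambda$ satisfies $h(x)\le e^\epsilon h(x')$ for neighboring inputs, so $|h(x)-h(x')|\le\lambda h(x)$. Its mean $H(y)=Q_y(E)+\delta/\lambda$ therefore satisfies $|H'|\le n\lambda H/2\le n\epsilon H$. Integrating from $0$ to $z$ gives
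$$Q_0(E)\le e^{\epsilon k}\big(Q_z(E)+\delta/\epsilon\big).$$
With (10), this gives $e^{\epsilon k}\delta/\epsilon\ge(1-e^{-1})/4\ge1/8$. Hence $\delta>0$ and $e^{\epsilon k}\ge\delta^{-2/3}$, which proves (9). ◀

## 5 Our Protocols Based on Binary Cards

### 5.1 The Optimal Order with One Shuffle

> **Setup:** Prepare $n$ $\heartsuit$s and $n$ $\clubsuit$s.
>
> **Input:** Add the $n$ main cards.
>
> **Shuffle:** Shuffle all $3n$ cards.
>
> **Output:** Open the first $k$ cards. If $h$ of them are $\heartsuit$, output $3nh/k-n$.

**Figure 1** The protocol $\Pi^{\rm Deal}_k$.

▶ **Theorem 5.** *Let $0<\epsilon\le1$, $0\le\delta\le1/2$ and $\epsilon n\ge6$. For a suitable $k$, the protocol $\Pi^{\rm Deal}_k$ is $(\epsilon,\delta)$-differentially private and has MSE $O(m^*)$, with an absolute constant.*

If $\epsilon n<6$, the constant output $n/2$ already has MSE $n^2/4=O(m^*)$.

**Proof.** We begin with privacy. Put $r=3n-k$. For an input sum $s<n$, the pile has $H=n+s$ hearts and $C=2n-s$ clubs. Let $q(s)$ be the probability of a given opened sequence with $h$ hearts and $c$ clubs. If $h\le H$ and $c<C$, then
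$$\frac{q(s)}{q(s+1)}=\frac{H+1-h}{H+1}\Big/\frac{C-c}C.\tag{11}$$
If $k\le\epsilon n/2$, both fractions lie in $[1-\epsilon/2,1]\subseteq[e^{-\epsilon},1]$. The protocol is then $(\epsilon,0)$-differentially private.

For general $k$, put $D=h-kH/(3n)$. Then $H-h=rH/(3n)-D$ and $C-c=rC/(3n)+D$. Suppose that $r\ge12/\epsilon$ and $|D|\le\epsilon r/12$. As $H,C\ge n$, the ratio (11) is at most
$$\frac{r+3|D|+3}{r-3|D|}\le\frac{1+\epsilon/2}{1-\epsilon/4}\le e^\epsilon.$$
Hoeffding's inequality, applied to the opened or to the unopened cards, gives
$$\Pr\nolimits_s\big[|D|>\epsilon r/12\big]\le2\exp\Big(-\frac{\epsilon^2r^2}{72\min\{k,r\}}\Big).$$
Exchanging the suits handles the opposite direction. With $M_0=72\epsilon^{-2}\ln(2/\delta)$, the protocol is therefore $(\epsilon,\delta)$-differentially private whenever
$$r\ge12/\epsilon\quad\text{and}\quad r^2/\min\{k,r\}\ge M_0.\tag{12}$$

We turn to utility. The output is unbiased, and its variance is $HCr/(k(3n-1))\le2nr/k$. Choose
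$$k=\begin{cases}\lfloor\epsilon n/2\rfloor&\text{if }M_0>n/\epsilon,\\ \lfloor n^2/M_0\rfloor&\text{if }n<M_0\le n/\epsilon,\\ 3n-\lceil M_0\rceil&\text{if }M_0\le n.\end{cases}$$
The first choice gives pure privacy, and the other two satisfy (12). In each case the MSE is $O(\min\{n/\epsilon,M_0\})=O(m^*)$. ◀

### 5.2 Reaching the Optimal Constant

A *probe* with positive integer parameters $(m,j_+,j_-)$ examines a face-down card $\xi\in\{0,1\}$ as follows. Put the card in a pile with $m$ $\heartsuit$s and $m$ $\clubsuit$s. Repeatedly shuffle the pile, open its top card, and put that card back. Stop when the number $J$ of hearts seen minus clubs seen reaches $j_+$ or $-j_-$. The expected number of shuffles is finite.

The probability of the observed sequence under $\xi=1$, divided by its probability under $\xi=0$, is $r=(1+1/m)^J$. This ratio takes two values $r_-<1<r_+$. Define
$$A=(r_+-1)(1-r_-),\qquad B=\frac A{r_+r_-},\qquad X=\frac{r-1}A.$$

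▶ **Lemma 6.** *A probe satisfies $1/r-1=B(1-X)$ and $\mathbb E_\xi X=\xi$. The variance of $X$ is $1/A$ if $\xi=0$ and $1/B$ if $\xi=1$. The pairs $(A,B)$ of all probes are dense in $(0,\infty)^2$.*

**Proof.** We have $1/r=(r_++r_--r)/(r_+r_-)$ and $r_++r_-=1+A+r_+r_-$, which gives the identity. Since $r$ is a likelihood ratio, $\mathbb E_0r=\mathbb E_1r^{-1}=1$, which gives the means. The variances follow from
$$\mathbb E_0r^2=\mathbb E_1r=1+A,\qquad\mathbb E_1r^{-2}=\mathbb E_0r^{-1}=1+B.$$

For any $A,B>0$, the polynomial $y^2-(1+A+A/B)y+A/B$ is positive at $0$ and negative at $1$. Its roots satisfy $0<r_-<1<r_+$ and give back $(A,B)$. Integer powers of $1+1/m$ approximate both roots as $m\to\infty$. ◀

Let $1/\gamma$ be a positive integer. For each $\varphi\in\{0,\gamma,2\gamma,\dots,1\}$, fix a probe $P_\varphi$ with
$$\varphi+2\gamma\le\frac\lambda{A_\varphi}\le\varphi+3\gamma,\qquad1-\varphi+2\gamma\le\frac\lambda{B_\varphi}\le1-\varphi+3\gamma.\tag{13}$$
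Let $K_0$ bound $r$ and $1/r$ for these probes and for the probe $(1,1,1)$.

> **Input and shuffle:** Shuffle the $n$ main cards.
>
> **Probing:** Probe the cards in order, obtaining $(r_i,X_i)$ from the $i$-th. Use the probe $(1,1,1)$ on the first $k=\lceil\sqrt n\rceil$ cards. Use $P_\varphi$ on the others, where $\varphi$ is a grid point nearest to $(X_1+\dots+X_k)/k$.
>
> **Stopping rule:** Before each probe, compute $\sum(r_i-1)$ and $\sum(1/r_i-1)$ over the completed probes. If either exceeds $\lambda n-K_0$, halt and output $0$.
>
> **Output:** After all $n$ probes, output $X_1+\dots+X_n$.

**Figure 2** The protocol $\Pi^{\rm Probe}_\gamma$.

▶ **Theorem 7.** *Fix $\epsilon>0$ and $\gamma$ as above. The protocol $\Pi^{\rm Probe}_\gamma$ is $(\epsilon,0)$-differentially private and has MSE at most*
$$(1+8\gamma)\frac n{2\lambda}+O(\sqrt n).$$
*It uses $O(n)$ cards and $O(n)$ shuffles in expectation. The implied constants depend only on $\epsilon$ and $\gamma$.*

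**Proof.** For privacy, fix a transcript and set $r_i=1$ for the unprobed cards. The stopping rule ensures that $\sum_ir_i\le ne^\epsilon$ and $\sum_i1/r_i\le ne^\epsilon$. On an input with sum $s$, the first shuffle puts the hearts in a uniformly random set of $s$ positions. The transcript therefore has probability
$$q(s)=q(0)\,e_s(r_1,\dots,r_n)\Big/\binom ns.$$
By Newton's inequalities, for $0\le s<n$,
$$e^{-\epsilon}\le\frac n{\sum_i1/r_i}=\frac{q(n)}{q(n-1)}\le\frac{q(s+1)}{q(s)}\le\frac{q(1)}{q(0)}=\frac{\sum_ir_i}n\le e^\epsilon.$$

For utility, put $\theta=s/n$ and first run the protocol without the stopping rule. Apply Hoeffding's inequality to the first $k$ cards and then to their probes. It shows that $|\varphi-\theta|\le\gamma$ except with probability $e^{-\Omega(\sqrt n)}$. When $|\varphi-\theta|\le\gamma$, (13) gives
$$\frac{n-s}{A_\varphi}+\frac s{B_\varphi}\le\frac n\lambda\big(2\theta(1-\theta)+4\gamma\big),\qquad\max\{sA_\varphi,(n-s)B_\varphi\}\le\frac{\lambda n}{1+\gamma}.\tag{14}$$
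Given the shuffled values $\xi_1,\dots,\xi_n$, the errors $X_i-\xi_i$ are bounded martingale differences. By Lemma 6 and the first part of (14), the expected squared error is at most $(n/\lambda)(\frac12+4\gamma)+O(\sqrt n)$.

It remains to bound the probability of stopping. Condition on the first shuffle and on the first $k$ probes, with $|\varphi-\theta|\le\gamma$. The later terms $r_i-1=A_\varphi X_i$ are independent and bounded, and so are the terms $1/r_i-1=B_\varphi(1-X_i)$. By the second part of (14), every monitored partial sum has mean at most $k+\lambda n/(1+\gamma)$. By Hoeffding's inequality and a union bound, the rule is triggered with conditional probability $e^{-\Omega(n)}$. Stopping costs a squared error of at most $n^2$, so it adds $o(1)$ to the MSE.

Each probe uses $O(1)$ cards and $O(1)$ expected shuffles. ◀

Since $\gamma$ can be arbitrarily small, Theorems 3 and 7 give $M^*(n,\epsilon,0)/n\to1/(2\lambda)$.

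## 6 Our Protocol Based on a Joker

### 6.1 Copies of a Hidden Bit

A *$k$-fold commitment with odds $\omega$* consists of $k$ face-down cards encoding a bit $b$ and $k$ encoding $1-b$, in known positions. We require that $\Pr[b=1]/\Pr[b=0]=\omega$ given the transcript.

To *compare* two face-down cards, shuffle them and open both. The comparison succeeds if they differ. On success their order is uniform, so the only effect on the other cards is to condition on the two being different.

No input is involved in this subsection. After a failed attempt we may therefore open all cards of that attempt and use them again.

▶ **Lemma 8.** *A one-joker protocol can prepare a $k$-fold commitment with odds $\omega$, for every $k\ge1$ and rational $\omega>0$. For fixed rational $\rho\in(0,1)$, it can prepare a $(2^j+1)$-fold commitment with odds $\rho^{2^j}$ using $O(2^j)$ cards and $O(4^j)$ expected shuffles. The joker is recovered at the end.*

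**Proof.** *Step 1: two bits that are never both $1$.* Lay down two pairs $\clubsuit\heartsuit$. Shuffle the joker with one further $\heartsuit$, and put these two cards in *carrier* positions $1$ and $2$. For $i=1,2$, shuffle carrier $i$ with the first card of pair $i$, and then shuffle carrier $i$ with the second card of pair $i$. Finally, shuffle the two carriers together and open them. The attempt succeeds if they are $\bigstar$ and $\heartsuit$.

Suppose that the joker starts in carrier $i$. Success requires that it stays there through both shuffles with pair $i$. This has probability $1/4$ and leaves pair $i$ unchanged. The other carrier must end as $\heartsuit$. This happens with its pair unchanged with probability $1/2$, and with its pair changed to $\heartsuit\clubsuit$ with probability $1/4$.

So on success the pairs encode $(a,1-a)$ and $(b,1-b)$. The joint probabilities of success and $(a,b)$ are:

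| $(a,b)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| probability | $1/8$ | $1/32$ | $1/32$ | $0$ |

The order of the opened carriers is independent of $(a,b)$, and the joker is free again.

*Step 2: a $2$-fold commitment.* Complete Step 1 twice, obtaining $(a,b)$ and $(a',b')$. Compare the cards $a$ and $a'$, and compare the cards $b$ and $b'$. Both comparisons succeed exactly when one outcome is $(1,0)$ and the other is $(0,1)$. These two cases are equally likely. The remaining cards then encode $a,a,1-a,1-a$, which is a $2$-fold commitment with odds $1$.

*Step 3: joining.* Take independent $k$-fold and $k'$-fold commitments to $b$ and $b'$, with odds $\omega$ and $\omega'$. Compare a card $b$ with a card $1-b'$. Success means that $b=b'$. The remaining cards form a $(k+k'-1)$-fold commitment with odds $\omega\omega'$. In particular, we obtain $k$-fold commitments with odds $1$ for all $k$.

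*Step 4: biasing.* Let $\omega=\alpha/\beta$ with positive integers $\alpha,\beta$, and take a $(k+1)$-fold commitment to $b$ with odds $1$. Compare a card $b$ with the top card of a shuffled pile of $\alpha$ $\clubsuit$s and $\beta$ $\heartsuit$s. On success the odds become $\omega$. Set one card $1-b$ and the rest of the pile aside, face down. This proves the first claim.

For the second claim, start at $j=0$ with a $2$-fold commitment with odds $\rho$. Join two commitments of level $j$ to obtain level $j+1$. Two independent, identically distributed bits agree with probability at least $1/2$. The expected numbers of shuffles therefore satisfy $t_{j+1}\le2(2t_j+1)$. The number of cards at most doubles at each level. ◀

### 6.2 Geometric Noise with Pure Privacy

Fix a rational $\rho\in(0,1)$ and an integer $C\ge25$ with $\rho^{C-1}\le3^{-9}$. Let $K=2^d-1$ be the least number of this form with $K\ge Cn$.

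For $j=0,\dots,d-1$, use Lemma 8 to obtain $2^j$ cards encoding a bit $b_j$ with odds $\rho^{2^j}$. These $K$ cards contain $G=\sum_j2^jb_j$ hearts, and $\Pr[G=g]\propto\rho^g$ on $\{0,\dots,K\}$. Repeat this independently, now taking the complementary cards, to get $K$ cards with $K-G'$ hearts.

Together they form a *noise pile* of $2K$ cards with $K+Z$ hearts, where $Z=G-G'$. The law of $Z$ does not depend on the setup transcript. Summing geometric series gives
$$p(z):=\Pr[Z=z]\propto\rho^{|z|}\big(1-\rho^{2(K+1-|z|)}\big)\quad(|z|\le K),\qquad\Pr[|Z|\ge j]\le2\rho^j.\tag{15}$$

The noise is bounded, so always opening every card would violate pure privacy: a pile without hearts reveals that all inputs are $0$. We open a sample first to exclude such outcomes.

> **Setup:** Prepare a noise pile.
>
> **Input:** Add the $n$ main cards.
>
> **Shuffle:** Shuffle all $2K+n$ cards.
>
> **Output:** Open the first $8n$ cards. If either suit appears fewer than $2n$ times, abort with output $0$. Otherwise open the rest and output $Y-K$, where $Y$ is the total number of hearts.

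**Figure 3** The protocol $\Pi^{\rm Joker}_\rho$.

▶ **Theorem 9.** *Fix $\epsilon>0$ and a rational $\rho\in(e^{-\epsilon},1)$. For all sufficiently large $n$, the one-joker protocol $\Pi^{\rm Joker}_\rho$ is $(\epsilon,0)$-differentially private, aborts with probability $e^{-\Omega(n)}$, and has MSE at most*
$$\frac{2\rho}{(1-\rho)^2}+o(1).$$
*It uses $O(n)$ cards and $O(n^2)$ expected shuffles, with constants depending on $\rho$.*

As $\rho\downarrow e^{-\epsilon}$, the main term tends to $2e^\epsilon/(e^\epsilon-1)^2$.

**Proof.** We begin with privacy. The setup transcript is independent of the inputs and of $Z$, so we ignore it. By (15), consecutive integers $z,z'\in[-(K-n),K-n]$ satisfy
$$p(z)\le R_n\,p(z'),\qquad R_n=\frac1{\rho(1-\rho^{2n})}.\tag{16}$$
Note that $R_n\to1/\rho<e^\epsilon$. Let $s,s'$ be consecutive input sums, and let $q(\cdot)$ be the probability of a fixed opened sequence.

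Suppose that the sequence does not abort and has $Y$ hearts. Then $2n\le Y\le2K-n$, so $Y-K-s$ and $Y-K-s'$ lie in the range of (16). Since $q(s)=p(Y-K-s)/\binom{2K+n}Y$, we have $q(s)\le R_nq(s')$.

Suppose that the sequence aborts. Let $\kappa(y)$ be its probability when the pile has $y$ hearts, so that $q(s)=\sum_zp(z)\kappa(K+s+z)$. Apply (16) with $z'=z+s-s'$ to the terms with $|z|<K-n$, and the tail bound in (15) to the others. This gives
$$q(s)\le R_nq(s')+2\rho^{K-n}\le R_nq(s')+2\cdot3^{-9n}.$$
If $Z=0$, the pile has at least $K$ cards of each suit. Each of the $8n$ draws then shows any prescribed suit with conditional probability at least $(K-8n)/(2K+n)\ge1/3$. Also $p(0)\ge\Pr[G=0]^2\ge(1-\rho)^2$. Hence $q(s')\ge(1-\rho)^23^{-8n}$, and
$$\frac{q(s)}{q(s')}\le R_n+\frac{2\cdot3^{-n}}{(1-\rho)^2}.$$
In both cases the ratio is at most $e^\epsilon$ for large $n$.

For utility, $|Z|\le n$ holds except with probability at most $2\rho^n$. When it holds, each suit makes up at least $(K-n)/(2K+n)\ge24/51$ of the pile. By Hoeffding's inequality, the protocol aborts with probability $e^{-\Omega(n)}$. Otherwise its error is exactly $Z$. The MSE is thus at most $2\operatorname{Var}G+n^2e^{-\Omega(n)}$, and $\operatorname{Var}G\to\rho/(1-\rho)^2$.

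The complexities follow from Lemma 8, since $2^d=O(n)$. ◀

## 7 Performance Evaluation

Table 2 compares the MSE under pure privacy. The first row is the infimum of the MSE of the direct Randomized Response protocol of [8, Theorem 5] over its parameters.

**Table 2** Leading terms of the MSE as $n\to\infty$.

| | Formula | $\epsilon=0.1$ | $\epsilon=0.5$ | $\epsilon=1$ |
|---|---|---|---|---|
| Randomized Response | $ne^\epsilon/\lambda^2$ | $99.9\,n$ | $3.92\,n$ | $0.921\,n$ |
| Optimum with two suits | $n/(2\lambda)$ | $4.75\,n$ | $0.771\,n$ | $0.291\,n$ |
| Approached with one joker | $2e^\epsilon/\lambda^2$ | $200$ | $7.84$ | $1.84$ |

For $\delta>0$ in the range of Theorem 4 and $n\ge\epsilon^{-1}\ln\delta^{-1}$, the binary optimum is $\Theta(\epsilon^{-2}\ln\delta^{-1})$. In our model, the factor $\ln\delta^{-1}$ in the hypergeometric protocol of [8] is therefore unavoidable with two suits, while its factor $\epsilon^{-4}$ can be lowered to $\epsilon^{-2}$.

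The protocol $\Pi^{\rm Deal}$ is easy to perform by hand. The other two have large constants and serve to show what is possible.

## 8 Implementing Arbitrary Mechanisms

We now extend the use of the joker beyond sums. The protocols in this section are not efficient.

▶ **Lemma 10.** *For every distribution $\nu$ on $\{0,1\}^N$ with rational probabilities, a one-joker protocol can prepare $N$ face-down cards whose law, given the transcript, is $\nu$.*

**Proof.** For each $c$ in the support of $\nu$, prepare an $(N+1)$-fold commitment to a bit $b_c$ with odds $\nu(c)$. Take one card $b_c$ for each $c$, shuffle these cards, and open them. Require exactly one $\heartsuit$. On success there is a unique $c^*$ with $b_{c^*}=1$, and its law is $\nu$.

For each $j\le N$, prepare a $1$-fold commitment to a bit $o_j$ with odds $1$. Shuffle the card $1-o_j$ together with one card $b_c$ for each $c$ with $c_j=1$. Open them and again require exactly one $\heartsuit$. This succeeds exactly when $o_j=c^*_j$, which has probability $1/2$ for every $c^*$.

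Restart after any failure. When all tests succeed, the cards $o_1,\dots,o_N$ encode $c^*$. The orders of the opened cards are independent of $c^*$. ◀

▶ **Theorem 11.** *Let $\mathcal M$ be an $(\epsilon,\delta)$-differentially private mechanism on $\{0,1\}^n$ with finite range and rational output probabilities. For every $\gamma\in(0,1)$ there is an $(\epsilon+\gamma,\delta)$-differentially private one-joker protocol that aborts with probability at most $\gamma$ on every input $x$. Conditioned on not aborting, its output has the law of $\mathcal M(x)$.*

**Proof.** Write $\mathcal M(x)=g(x,\sigma)$ with $\sigma$ uniform on a finite set. Extend $g$ arbitrarily to all $x\in\mathbb Z^n$, keeping its range. Choose a rational $\rho\in(e^{-\gamma},1)$. By Theorem 9, for some $m$ the $m$-party protocol $\Pi^{\rm Joker}_\rho$ is $(\gamma,0)$-differentially private and aborts with probability at most $\gamma/n$. Let $K$ be its parameter. Let $\mathbf Z=(Z_1,\dots,Z_n)$ consist of independent copies of its noise, independent of $\sigma$.

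By Lemma 10, we can prepare the following cards jointly:

- for each $i$, a pile of $2K$ cards with $K+Z_i$ hearts;
- for each $y\in\{-K,\dots,K+1\}^n$, a row of cards encoding $g(y-\mathbf Z,\sigma)$.

For each $i$, run the last three steps of Figure 3 on pile $i$. Its $m$ main cards are the card $x_i$ and $m-1$ known $\clubsuit$s. Abort if any run aborts, which has probability at most $\gamma$. Otherwise the runs output $y=x+\mathbf Z$. Open row $y$ and output its value, which is $g(x,\sigma)$.

The $n$ runs are independent. The $i$-th depends on the input only through $x_i$ and is $(\gamma,0)$-differentially private. Together the runs are therefore $(\gamma,0)$-differentially private. For fixed $x$, the value $g(x,\sigma)$ is independent of all runs, so conditioning on no abort leaves its law unchanged. Apart from the independent setup, the transcript is a function of the runs and of $g(x,\sigma)$. Basic composition and post-processing [7] give $(\epsilon+\gamma,\delta)$-differential privacy. ◀
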